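# The Detection Boundary of the Super-Graph Test in Time-Varying Nonparanormal Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimax separation rate for testing whether a time-varying nonparanormal graph is contained in a given graph at one index value. The graph has $d$ vertices and degree less than $s$, and the alternative has $k$ additional weak edges. Classical sparse detection theory suggests that pooling the edges gives a polynomial gain as soon as $k$ exceeds $d$. We show that the transition occurs instead at $k\asymp ds^{1/5}$. Below this value, no test improves by more than a logarithmic factor on searching for a single edge. The obstruction comes from edges that are absent at the tested index but present nearby. The rate is attained, including its logarithmic factors, by a polynomial-time rank test that multiplies score statistics computed at different bandwidths. Both bounds allow the dimension to exceed the sample size.

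## 1. Introduction

We study the power that can be achieved when testing the structure of a time-varying graphical model. The data are $n$ independent copies of $(\boldsymbol X,Z)$, where $Z\in[0,1]$ and

$$\boldsymbol X\mid Z=z\ \sim\ \mathsf{NPN}_d(\mathbf 0,\boldsymbol\Sigma(z),f).\tag{1}$$

The support of $\boldsymbol\Omega(z)=\boldsymbol\Sigma(z)^{-1}$ defines the Markov graph $G^*(z)$. Lu, Kolar and Liu (2018) introduced this model together with the *super-graph test* of $H_0:G^*(z_0)\subset G$, for a given index $z_0$ and graph $G$. They used it to ask whether the brain network at one age is contained in the network at a later age.

Their statistic is a maximum over the pairs missing from $G$, so it looks for one edge that is visible on its own. For twice differentiable curves, such an edge has strength of order $(\log d/n)^{2/5}$. A network may instead depart from $G$ through many weaker edges. We ask how much any test can gain by pooling them.

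There is a natural guess. Among $N$ Gaussian means observed with variance $\sigma^2$, a set of $k$ means of size $\delta$ is detectable when $\delta^2\gtrsim\sigma^2\log(1+\sqrt N/k)$ (Collier et al., 2017). Here $N\asymp d^2$. An edge of strength $\delta$ persists for a time of order $\sqrt\delta$, so $\sigma^2\asymp1/(n\sqrt\delta)$. This suggests the rate $\{\log(1+d/k)/n\}^{2/5}$, with an elbow at $k\asymp d$.

The guess is wrong, because $H_0$ constrains the graph only at $z_0$. If each column of $\boldsymbol\Omega(z)$ has at most $s$ nonzero entries, the null hypothesis allows about $ds$ forbidden edges of strength $h^2$ at distance $h$ from $z_0$. A sum of squared estimates with bandwidth $h$ then has bias $dsh^4$ and standard deviation $d/(nh)$. These terms balance at $ds^{1/5}n^{-4/5}$, which points to an elbow at

$$k_*=ds^{1/5}.$$

We prove that this barrier applies to every test, and we find the rate $\delta_*$ for every $k$. With $J=1+\log(ds/k)$ and any fixed $\epsilon>0$, the main regimes are as follows.

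| Number of additional edges | Smallest detectable strength $\delta_*$ |
|---|---|
| $k\le k_*s^{-\epsilon}$ | $n^{-2/5}J^{2/5}$ |
| $k\asymp k_*$ | $n^{-2/5}\{(\log\log s)^2/\log s\}^{2/5}$ |
| $k\ge k_*(\log s)^{2/5}$ | $n^{-2/5}(k_*/k)^{1/2}J^{-1/5}$ |

When $s\asymp d$, the elbow lies at $N^{3/5}$ rather than at the familiar $N^{1/2}$.

The paper makes two contributions. The first is the lower bound. It requires comparing two mixtures of graphical models, each with up to order $ds$ random edges, whose likelihoods do not factorize over edges. We match the moments of random edge curves across all time scales at once, and we show that two edges interact only through cycles that contain both. The second is a test that attains the bound for every $G$. It averages products of score statistics over all dyadic bandwidths with a prescribed geometric mean.

### 1.1 Related Literature

Kernel estimators of time-varying graphs are studied in Zhou et al. (2010), Kolar et al. (2010) and Xu et al. (2019). Lu et al. (2018) treat the size of their tests and give a lower bound for estimation, but no lower bound for testing. Later work on local inference includes Dai and Kolar (2020) and Bodelet et al. (2026). Minimax tests for static graphs and sparse matrices appear in Verzelen and Villers (2010), Neykov et al. (2019) and Cai and Wu (2020). We know of no earlier separation rate for a local graph hypothesis against many weak edges.

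The square-root elbow goes back to Ingster (1997), Baraud (2002) and Donoho and Jin (2004). It persists when the coordinates are smooth functions that vanish identically under the null (Gayraud and Ingster, 2012; Kotekal and Gao, 2023). Our problem is closer to tolerant testing, where the null is a neighborhood of zero (Ingster, 2001; Carpentier and Verzelen, 2019; Kania et al., 2025). There the tolerance and the noise level are fixed. Here both vary with the bandwidth, and a test may combine all bandwidths.

We borrow several ideas. Moment matching is used by Lepski et al. (1999) and Cai and Low (2011), and Chebyshev extrapolation by Wu and Yang (2019). Hyperbolic index sets go back to Smolyak (1963) and enter functional estimation in Robins et al. (2008). Our score is a linearized form of the score of Lu et al. (2018); see also Janková and van de Geer (2015).

### 1.2 Notation

For a matrix $\mathbf A$, let $\mathbf A_j$ be its $j$-th column. We write $\|\mathbf A\|_1$ for the maximum absolute column sum, and $\|\mathbf A\|_2$, $\|\mathbf A\|_F$, $\|\mathbf A\|_{\max}$ for the operator, Frobenius and entrywise maximum norms. The Hadamard product is $\circ$, and trigonometric functions act entrywise. For $\mathbf i\in\mathbb N_0^m$, let $|\mathbf i|=\sum_r i_r$.

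The constants $c,C>0$ may change from line to line. They depend only on the fixed quantities $M,\rho,L,z_0,\underline f,\bar f$ introduced below. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in the remaining parameters.

## 2. Preliminaries

Model (1) means that $(f_1(X_1),\dots,f_d(X_d))\mid Z=z\sim N(\mathbf 0,\boldsymbol\Sigma(z))$. The functions $f_j$ are strictly increasing and $\boldsymbol\Sigma(z)$ is a correlation matrix. Given $Z_i$ and $Z_{i'}$, the vector $\boldsymbol S=\operatorname{sign}(\boldsymbol X_i-\boldsymbol X_{i'})$ is the sign of an $N(\mathbf 0,\bar{\boldsymbol\Sigma})$ vector, where $\bar{\boldsymbol\Sigma}=\{\boldsymbol\Sigma(Z_i)+\boldsymbol\Sigma(Z_{i'})\}/2$. Sheppard's formula gives

$$\mathbb E[\boldsymbol S\boldsymbol S^T\mid Z_i,Z_{i'}]=(2/\pi)\arcsin\bar{\boldsymbol\Sigma}.\tag{2}$$

### 2.1 The Minimax Testing Problem

Fix $M,\rho>1$, $L>0$ and $z_0\in(0,1)$. Let $\mathcal C$ be the class of correlation curves with the following two properties.

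- For every $z$, the eigenvalues of $\boldsymbol\Omega(z)$ lie in $[1/\rho,\rho]$, each column has at most $s$ nonzero entries, and $\|\boldsymbol\Omega(z)\|_1\le M$.
- Every entry of $\boldsymbol\Sigma(\cdot)$ and of $\boldsymbol\Omega(\cdot)$ has an $L$-Lipschitz derivative.

Lu et al. (2018) assume smoothness of $\boldsymbol\Sigma$ for their upper bounds and of $\boldsymbol\Omega$ for their lower bound. We impose both.

Let $E^c$ be the set of pairs $e=\{j,l\}$ that are not edges of $G$. Put $N=|E^c|$ and $\theta=(\boldsymbol\Omega_{jl}(z_0))_{\{j,l\}\in E^c}$. For $1\le k\le ds$, the hypotheses are the subsets of $\mathcal C$ given by

$$\mathcal H_0=\{\theta=0\},\qquad \mathcal H_1(k,\delta)=\{\|\theta\|_0\le k,\ \|\theta\|_2^2\ge k\delta^2\}.$$

The risk of a test $\psi$ is

$$\mathcal R(\psi;k,\delta)=\sup_{\mathcal H_0}\mathbb P(\psi=1)+\sup_{\mathcal H_1(k,\delta)}\mathbb P(\psi=0),$$

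where the suprema also run over $f$. The separation rate is defined by

$$J=1+\log\frac{ds}{k},\quad Q=\Big(\frac{k_*}{k}\Big)^{5/2},\quad y=\log\{1+(JQ)^{1/4}\},\quad \Psi=\frac{y^2}{J},\quad \delta_*=\Big(\frac{\Psi}{n}\Big)^{2/5}.\tag{3}$$

## 3. Inferential Methods

We split the sample in half. The first half gives a pilot estimator and screens for strong edges. The second half is used to pool weak edges. If any step below is undefined, the test accepts.

### 3.1 Kendall's Tau at One Scale

A *batch* of size $n'$ at scale $h$ consists of $n'$ disjoint pairs of observations with $Z_i-z_0\in(h/2,h]$ and $n'$ disjoint pairs with $z_0-Z_i\in(h/2,h]$. Batches are selected using the $Z_i$ only.

Let $\widehat{\mathbf T}_+$ and $\widehat{\mathbf T}_-$ be the averages of $\boldsymbol S\boldsymbol S^T$ over the pairs to the right and to the left of $z_0$. Let $t_+$ and $t_-$ be the corresponding averages of $|Z_i-z_0|$. The estimator from the batch is

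$$\widehat{\mathbf T}=\frac{t_-\widehat{\mathbf T}_++t_+\widehat{\mathbf T}_-}{t_++t_-}.\tag{4}$$

### 3.2 Pilot Estimator and Score

Compute (4) from the largest batch at scale $(\log d/n)^{1/5}$ in the first half, and put $\check{\boldsymbol\Sigma}=\sin(\pi\widehat{\mathbf T}/2)$. Let $\lambda=C_\lambda(\log d/n)^{2/5}$ for a large constant $C_\lambda$. For each $j$, solve the CLIME program (Cai et al., 2011)

$$\min\|\beta\|_1\quad\text{subject to}\quad\|\check{\boldsymbol\Sigma}\beta-\mathbf e_j\|_\infty\le M\lambda .$$

Average the resulting matrix with its transpose, and set to zero all entries of absolute value at most $2M^2\lambda$. Call the result $\widetilde{\boldsymbol\Omega}$.

Next project each off-diagonal entry of $\widetilde{\boldsymbol\Omega}^{-1}$ onto $[\check{\boldsymbol\Sigma}_{jl}-\lambda,\check{\boldsymbol\Sigma}_{jl}+\lambda]$ and then onto $[-1+1/\rho,1-1/\rho]$. With a unit diagonal, this defines $\widetilde{\boldsymbol\Sigma}$. Let $\widetilde{\mathbf T}=(2/\pi)\arcsin\widetilde{\boldsymbol\Sigma}$.

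A batch from the second half, with estimator $\widehat{\mathbf T}$, gives the scores

$$\widehat\theta_e=-\widetilde{\boldsymbol\Omega}_j^T\widehat{\boldsymbol\Sigma}\,\widetilde{\boldsymbol\Omega}_l,\quad e=\{j,l\}\in E^c,\qquad \widehat{\boldsymbol\Sigma}=\widetilde{\boldsymbol\Sigma}+\frac\pi2\cos\Big(\frac\pi2\widetilde{\mathbf T}\Big)\circ(\widehat{\mathbf T}-\widetilde{\mathbf T}).\tag{5}$$

### 3.3 Multiscale Super-Graph Testing

Set $m=2\lceil y\rceil$. Set $D=0$ if $k\le d$, and $D=\lfloor\log_4(ds/k)\rfloor$ otherwise. For $0\le i\le D$, take from the second half $m$ disjoint batches at scale $h_i=2^{-i}\sqrt{\delta_*}$, of the largest possible common size. Denote their scores by $\widehat\theta^{(1,i)},\dots,\widehat\theta^{(m,i)}$.

With $\mathcal I=\{\mathbf i\in\mathbb N_0^m:|\mathbf i|=D\}$, define

$$W=\frac1{|\mathcal I|}\sum_{e\in E^c}\sum_{\mathbf i\in\mathcal I}\prod_{r=1}^m\widehat\theta^{(r,i_r)}_e .\tag{6}$$

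The bandwidths in each product have the same geometric mean, so all products obey the same bias bound under $H_0$. Averaging them reduces the variance. The sum over $\mathcal I$ is the coefficient of $x^D$ in $\prod_r\sum_i\widehat\theta_e^{(r,i)}x^i$, so $W$ is computable in polynomial time.

For a constant $K$, the test $\psi_K$ rejects if $\widetilde{\boldsymbol\Omega}$ has a nonzero entry in $E^c$, or if $W>\frac k2(K\delta_*/2)^m$.

## 4. Theoretical Properties

We use two assumptions.

**Assumption 4.1 (Density of $Z$)** *The density of $Z$ satisfies $0<\underline f\le f_Z\le\bar f<\infty$ on $[0,1]$.*

**Assumption 4.2 (Scaling)** *We have $\log d\le s\le d\wedge n^{2/15}$.*

The restriction $s\le n^{2/15}$ is already implied by condition (27) of Lu et al. (2018), which their theorem on the super-graph test assumes. The dimension may be as large as $\exp(s)$.

### 4.1 Validity and Power of the Test

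**Theorem 1 (Upper bound)** *Suppose Assumptions 4.1 and 4.2 hold. For every $\eta\in(0,1)$ there are constants $K$ and $d_0$ such that, for all $d\ge d_0$, all graphs $G$ and all $1\le k\le ds$,*

$$\mathcal R(\psi_K;k,K\delta_*)\le\eta .$$

The proof is in Appendix A.

### 4.2 Optimality of the Separation Rate

**Theorem 2 (Lower bound)** *Suppose Assumptions 4.1 and 4.2 hold. For every $\eta\in(0,1)$ there are constants $c_\eta>0$ and $d_0$ such that, for all $d\ge d_0$, all graphs $G$ with $N\ge d^2/4$ and all $1\le k\le ds$,*

$$\inf_\psi\mathcal R(\psi;k,c_\eta\delta_*)\ge1-\eta .$$

*This holds even if $f_Z$ is known and $f$ is known to be the identity.*

The proof is in Appendix B. The table in Section 1 follows by evaluating (3). In its first row $y\asymp J$, in the second $y\asymp\log\log s$, and in the third $y\asymp(JQ)^{1/4}$. The first row has the following consequence.

**Corollary 3** *In the setting of Theorem 2, let $s\ge d^\gamma$ and $k\le ds^{1/5-\epsilon}$ for fixed $\gamma,\epsilon>0$. Then the minimax separation rate is $(\log d/n)^{2/5}$, as it is for $k=1$.*

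Thus a typical vertex can carry polynomially many forbidden edges, each within a constant factor of being detectable alone, while no test has power appreciably above its size.

## 5. Discussion

Under the conditions of Corollary 3, looking for the largest entry is rate optimal far beyond the classical sparse regime. Above $ds^{1/5}$ edges, pooling gives a polynomial gain, and (6) attains all of it.

Several questions remain. Our test uses $k$, $s$ and the constants of the class, and we have not determined the cost of adapting to them. The constants in the two theorems do not match. For smoothness of order $\beta$, the calculation in Section 1 suggests an elbow at $ds^{1/(2\beta+1)}$, but we have proved this only for $\beta=2$.

## Appendix A. Proof of Theorem 1

Throughout the appendices $d$ is large, and hence so are $s$ and $n$. We first record some properties of the rate.

**Lemma 4** *We have $1\le J\le C\log d$ and*

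$$cJ(1\wedge d/k)^{1/2}\le y\le CJ,\qquad cJ(1\wedge d/k)\le\Psi\le Cy,\qquad \Psi\le C\log(1+\sqrt Q).$$

**Proof** Since $Q=(d/k)^2\exp\{(J-1)/2\}\le\exp(5J/2)$, we have $y\le CJ$. With $t=(1\wedge d/k)^{1/2}$, concavity gives $y\ge t\log[1+\exp\{(J-1)/8\}]\ge ctJ$. The first two bounds on $\Psi=y^2/J$ follow. If $Q\le J$, then $\Psi\le\sqrt{Q/J}\le1\wedge\sqrt Q$. If $Q>J$, then $\Psi\le Cy\le C\log(1+\sqrt Q)$. ■

The next two lemmas are proved in Appendix C.

**Lemma 5 (Scores)** *There is an event of probability $1-o(1)$, determined by the $Z_i$ and the first half of the sample, on which the following hold.*

*(a) The support of $\widetilde{\boldsymbol\Omega}$ is contained in that of $\boldsymbol\Omega(z_0)$, and $\|\widetilde{\boldsymbol\Omega}-\boldsymbol\Omega(z_0)\|_{\max}\le4M^2\lambda$.*

*(b) Suppose $\widetilde{\boldsymbol\Omega}$ vanishes on $E^c$. Given the $Z_i$ and the first half, the vectors $\widehat\theta^{(r,i)}$ are independent. Their biases $b^{(r,i)}=\mathbb E\widehat\theta^{(r,i)}-\theta$ and covariances satisfy*

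$$\|b^{(r,i)}\|_\infty\vee\frac{\|b^{(r,i)}\|_2}{\sqrt{ds}}\le C_04^{-i}\delta_*,\qquad \|\operatorname{Cov}\widehat\theta^{(r,i)}\|_2\le2^i\sigma^2,\qquad\sigma^2=\frac{C_0m\delta_*^2}{\Psi}.$$

**Lemma 6 (Tuning)** *The parameters of Section 3.3 satisfy*

$$ds\,4^{-D}\le C^mk,\qquad 2^Dd^2(m/\Psi)^m\le C^mk^2|\mathcal I|,\qquad 2^D(\lambda/\delta_*)^m\le C^mk .$$

We condition as in Lemma 5 and work on its event. Under $\mathcal H_0$ the pilot does not reject, and under $\mathcal H_1$ a rejection by the pilot is correct. We may therefore assume that $\widetilde{\boldsymbol\Omega}$ vanishes on $E^c$. Then $\|\theta\|_\infty\le4M^2\lambda$.

**Step 1. The mean.** Fix $\mathbf i\in\mathcal I$ and consider $\sum_e\prod_r(\theta_e+b_e^{(r,i_r)})$. For the pairs with $\theta_e=0$, apply the Cauchy–Schwarz inequality to two factors and bound the others uniformly. By Lemma 6, these pairs contribute at most $ds\,4^{-D}(C_0\delta_*)^m\le k(C\delta_*)^m$ in absolute value.

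The pairs with $0<|\theta_e|\le2C_0\delta_*$ contribute at most $k(3C_0\delta_*)^m$ in absolute value. Since $m$ is even, every other pair contributes at least $(|\theta_e|/2)^m$. Hence

$$|\mathbb EW|\le k(C\delta_*)^m\ \text{ under }\mathcal H_0,\qquad \mathbb EW\ge2^{-m}\|\theta\|_m^m-k(C\delta_*)^m\ \text{ under }\mathcal H_1.\tag{7}$$

**Step 2. The variance.** Let $\xi^{(r,i)}$ be the centered score and let $v_e=|\theta_e|+C_0\delta_*$. Let $\mathsf n_q(j)$ be the number of vectors in $\mathbb N_0^q$ with sum $j$, where $\mathsf n_0(j)=\mathbb 1\{j=0\}$.

Expand $W-\mathbb EW$ into terms indexed by a nonempty set $\mathcal S\subset\{1,\dots,m\}$ and scales $(i_r)_{r\in\mathcal S}$. If $|\mathcal S|=q$ and $\sum_{r\in\mathcal S}i_r=D-j$, the term has the form

$$\sum_e\alpha_e\prod_{r\in\mathcal S}\xi_e^{(r,i_r)},\qquad|\alpha_e|\le|\mathcal I|^{-1}\mathsf n_{m-q}(j)\,v_e^{m-q}.$$

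Different terms involve different sets of batches, so they are uncorrelated. The covariance matrix of $(\prod_{r\in\mathcal S}\xi_e^{(r,i_r)})_e$ is the Hadamard product of the individual covariance matrices. Its operator norm is therefore at most $2^{D-j}\sigma^{2q}$.

Given $\mathcal S$ and $j$, there are $\mathsf n_q(D-j)\le|\mathcal I|$ choices of scales. Moreover,

$$\sum_j\mathsf n_{m-q}(j)^22^{-j}\le\Big(\sum_j\mathsf n_{m-q}(j)2^{-j/2}\Big)^2\le(1-2^{-1/2})^{-2(m-q)}\le12^{m-q}.$$

We sum over $\mathcal S$ and use $\delta_*^2\le C\sigma^2$, which follows from $\Psi\le Cm$. This gives

$$\operatorname{Var}W\le\frac{2^D}{|\mathcal I|}\sum_e(\sigma^2+12v_e^2)^m\le\frac{C^m2^D}{|\mathcal I|}\big(d^2\sigma^{2m}+\lambda^m\|\theta\|_m^m\big).$$

By Lemma 6,

$$\operatorname{Var}W\le k^2(C\delta_*)^{2m}+k(C\delta_*)^m\|\theta\|_m^m.\tag{8}$$

**Step 3. The errors.** Under $\mathcal H_1(k,K\delta_*)$, Hölder's inequality gives $\|\theta\|_m^m\ge k(K\delta_*)^m$. For large $K$, (7) then shows that $\mathbb EW$ exceeds the threshold by at least $2^{-m-2}\|\theta\|_m^m$. Under $\mathcal H_0$, the mean is at most half the threshold. By (8) and Chebyshev's inequality, both conditional error probabilities are at most $(C/K)^m\le(C/K)^2$. Taking $K$ large proves the theorem. ■

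## Appendix B. Proof of Theorem 2

Let $\varepsilon>0$ be a small constant depending on $\eta$, and let $C_1$ be a large constant not depending on $\varepsilon$. Put

$$a=\varepsilon\delta_*,\qquad H=C_1\sqrt a,\qquad A=na^2H=C_1\varepsilon^{5/2}\Psi .$$

For small $\varepsilon$, Lemma 4 and Assumption 4.2 give

$$A\le\varepsilon\Psi\le C\varepsilon J,\qquad a\le C(s/n)^{2/5}\le Cs^{-13/5}.\tag{9}$$

In particular, $[z_0-H,z_0+H]\subset[0,1]$.

### B.1 Edge Curves

Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-1/2,1/2]$ and $\chi=0$ outside $(-1,1)$. For $i\ge0$, let $\chi_i(t)=\chi(2^it)-\chi(2^{i+1}t)$. This function is nonnegative and supported on $2^{-i-2}\le|t|\le2^{-i}$. We have $\sum_i\chi_i(t)=\chi(t)$ for $t\ne0$.

Let $T_i$ be the Chebyshev polynomial of degree $i$, and let $x_*=17/8$, so that $T_i(x_*)=(4^i+4^{-i})/2$. Put $P_i=T_i/T_i(x_*)$. For $x\in[-1,1]\cup\{x_*\}$, define

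$$g_x(t)=\sum_{i\ge0}P_i(x)\chi_i(t),\qquad u_x(z)=a\,g_x\Big(\frac{z-z_0}H\Big),$$

where $g_x$ is extended to $t=0$ by continuity.

We have $g_{x_*}=\chi$, so $u_{x_*}(z_0)=a$. For $|x|\le1$ we have $|P_i(x)|\le1\wedge(2\cdot4^{-i})$. Hence $|g_x^{(r)}(t)|\le C|t|^{2-r}$ for $r=0,1,2$ and $t\neq 0$, and $u_x(z_0)=0$. In all cases $u_x$ is continuously differentiable and vanishes for $|z-z_0|\ge H$, and

$$|u_x|\le a,\qquad|u_x'|\le Ca/H,\qquad|u_x''|\le C/C_1^2\quad(z\ne z_0).\tag{10}$$

None of these functions is identically zero, since $g_x(1/2)=1$. We call the functions $\pm u_x$ *edge curves*.

### B.2 From Edge Curves to Graphical Models

A *configuration* $B$ assigns to each $e\in E^c$ an edge curve or the zero function. We view $B(z)$ as a symmetric matrix with zero diagonal. Its graph consists of the pairs that carry an edge curve. If $B_e=0$, we write $B+u\mathbf 1_e$ for the configuration obtained by placing $u$ on $e$. The next two lemmas are proved in Appendix D.

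**Lemma 7 (Embedding)** *If $C_1$ is large enough, each configuration $B$ of maximum degree at most $s-1$ determines a curve in $\mathcal C$ whose inverse has off-diagonal part $-B(z)$.*

Let $\mathbb P_B$ be the law of the Gaussian sample for the curve constructed in Lemma 7. Suppose $B$ has degree at most $s-2$ and $B_e=B_{e'}=0$. For edge curves $u,u'$, define

$$\kappa^B_{ee'}(u,u')=\mathbb E_B\Big[\frac{d\mathbb P_{B+u\mathbf 1_e}}{d\mathbb P_B}\,\frac{d\mathbb P_{B+u'\mathbf 1_{e'}}}{d\mathbb P_B}\Big],\qquad\langle u,u'\rangle=n\int uu'f_Z .$$

Let $\bar\kappa^B_{ee'}$ be the average of $\kappa^B_{ee'}$ over independent uniform sign changes of the edges of $B$.

**Lemma 8 (Decoupling)** *For every such $B$ and $e$,*

$$\sup_{u,u'}\big|\bar\kappa^B_{ee}(u,u')-\exp\langle u,u'\rangle\big|+\sum_{e'\ne e:\,B_{e'}=0}\ \sup_{u,u'}\big|\bar\kappa^B_{ee'}(u,u')-1\big|\le C\exp(CA)\,s^3a^2 .$$

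*Moreover, $\kappa^0_{ee'}=1$ for $e\ne e'$.*

### B.3 The Priors

We first dispose of the extreme values of $k$. Let $c_1=\exp(-13)$. If $k>c_1ds$, put $k'=\lfloor c_1ds\rfloor$. Then $\mathcal H_1(k',\delta\sqrt{k/k'})\subset\mathcal H_1(k,\delta)$, and the values of $\delta_*$ at $k$ and $k'$ are comparable. So we may assume $k\le c_1ds$.

If $k\le32/\eta$, compare $B=0$ with $u_{x_*}\mathbf 1_e$ for a uniformly random $e\in E^c$. The latter belongs to $\mathcal H_1(k,a\sqrt{\eta/32})$. By Lemma 8 and (9), the chi-square divergence is at most $C\exp(CA)/N=o(1)$. So we may also assume $k>32/\eta$.

In this appendix, set $D=0$ if $k<d/s$, and $D=\lfloor\log_4(c_1ds/k)\rfloor$ otherwise. Let $x_l=\cos(l\pi/D)$ for $0\le l\le D$, with $x_0=1$ if $D=0$. Let $\omega_l$ be the value at $x_*$ of the $l$-th Lagrange polynomial for these nodes. The functional

$$\mathcal L(P)=P(x_*)-\sum_l\omega_lP(x_l)$$

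annihilates all polynomials of degree at most $D$. In particular, $\sum_l\omega_l=1$. The sign of $\omega_l$ is $(-1)^l=T_D(x_l)$, so $\sum_l|\omega_l|=T_D(x_*)\le4^D$.

Let $\mathsf U_x$ be the uniform law on $\{u_x,-u_x\}$, and let $\mathsf U_\varnothing$ be the point mass at the zero function. Write $\omega_l^\pm$ for the positive and negative parts of $\omega_l$. With $p=k/(2N)$ and $q=p\sum_l\omega_l^+$, define

$$\mu_0=(1-q)\mathsf U_\varnothing+p\sum_l\omega_l^+\mathsf U_{x_l},\qquad \mu_1=(1-q)\mathsf U_\varnothing+p\,\mathsf U_{x_*}+p\sum_l\omega_l^-\mathsf U_{x_l}.$$

Since $q\le p4^D\le2c_1s/d\le1/2$, both are probability measures. Their difference $\nu=\mu_1-\mu_0$ has total mass zero and total variation at most $2q$.

For $t\in[0,1]$, let $\mathbb E^t$ denote expectation when the $B_e$ are independent with law $(1-t)\mu_0+t\mu_1$. Call $B$ *good* if its maximum degree is at most $s-2$. A binomial tail bound shows that $B$ fails to be good with probability at most

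$$d\,\{3dq/(s-1)\}^{s-1}\le d\exp(-5s)\le d^{-4}.$$

For $t=0$, every configuration of degree at most $s-1$ lies in $\mathcal H_0$. For $t=1$, the number of pairs carrying $\pm u_{x_*}$ is binomial with mean $k/2$. It lies in $[k/4,k]$ with probability at least $1-8/k\ge1-\eta/4$. In that case a good $B$ lies in $\mathcal H_1(k,a/2)$.

### B.4 Comparison of the Mixtures

Fix a test $\psi$. Let $F(B)=\mathbb P_B(\psi=1)$ if $B$ has degree at most $s-1$, and $F(B)=0$ otherwise. Then

$$\mathcal R(\psi;k,a/2)\ge1-|\mathbb E^1F-\mathbb E^0F|-\eta/4-d^{-4}.\tag{11}$$

**Step 1. Interpolation.** We differentiate the product measure in $t$. Since $B_e=0$ has probability $1-q$ for every $t$,

$$\frac{d}{dt}\mathbb E^tF=\frac1{1-q}\,\mathbb E^t\sum_{e:B_e=0}\int F(B+u\mathbf 1_e)\,\nu(du).$$

Configurations that are not good contribute at most $4Nqd^{-4}=o(1)$. For good $B$, the sum equals $\mathbb E_B[\psi\,\Xi_B]$, where

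$$\Xi_B=\sum_{e:B_e=0}\int\frac{d\mathbb P_{B+u\mathbf 1_e}}{d\mathbb P_B}\,\nu(du),\qquad \mathbb E_B\Xi_B^2=\sum_{e,e':\,B_e=B_{e'}=0}\iint\kappa^B_{ee'}\,d\nu\,d\nu .$$

The prior is invariant under sign changes of edges. We may therefore replace $\kappa$ by $\bar\kappa$ when averaging over good $B$. The Cauchy–Schwarz inequality, Lemma 8 and $\int d\nu=0$ now give

$$|\mathbb E^1F-\mathbb E^0F|\le2\big\{I+CNq^2\exp(CA)s^3a^2\big\}^{1/2}+o(1),\qquad I=N\iint\exp\langle u,u'\rangle\,d\nu\,d\nu.\tag{12}$$

Suppose $k<d/s$. Then $q=p$ and $J\le3\log(d/k)$, so $\exp(CA)\le d/k$ for small $\varepsilon$. Since $|\langle u,u'\rangle|\le2\bar fA$, the expression in braces is at most $CNp^2\exp(CA)\le Ck/d=o(1)$. The theorem follows in this case.

From now on $k\ge d/s$. Then $J\le1+2\log s$, so $\exp(CA)\le s^{1/10}$ for small $\varepsilon$. Also $Nq^2\le s^2$. By (9), the second term in braces is at most $Cs^{-1/10}=o(1)$. It remains to bound $I$.

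**Step 2. Moment matching.** Expand the exponential in $I$. The constant term vanishes, and so do the odd terms, by symmetry. Hence

$$I\le Np^2\sum_{m\ge2}\frac{(\bar fA)^m}{m!}\int_{\mathbb R^m}\Big\{\sum_{\mathbf i\in\mathbb N_0^m}c_{\mathbf i}\prod_{r=1}^m\chi_{i_r}(t_r)\Big\}^2dt,\qquad c_{\mathbf i}=\mathcal L\Big(\prod_{r=1}^mP_{i_r}\Big).$$

The polynomial $\prod_rP_{i_r}$ has degree $|\mathbf i|$, so $c_{\mathbf i}=0$ when $|\mathbf i|\le D$. When $|\mathbf i|>D$, we have $|c_{\mathbf i}|\le1+4^D2^m4^{-|\mathbf i|}\le2^{m+1}$.

The products $\prod_r\chi_{i_r}$ are nonnegative, sum to at most one, and have integrals at most $2^{m-|\mathbf i|}$. By Jensen's inequality, the integral above is at most $C^m\sum_{|\mathbf i|>D}2^{-|\mathbf i|}$.

The numbers $2^{-m-|\mathbf i|}$ form the joint mass function of $m$ independent geometric variables. Their sum exceeds $D$ exactly when $D+m$ fair coin tosses give fewer than $m$ successes. Using $D\le J$, we get

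$$\sum_{|\mathbf i|>D}2^{-|\mathbf i|}=2^{-D}\sum_{r<m}\binom{D+m}r\le C^m2^{-D}\{1+(J/m)^{m-1}\}.$$

**Step 3. Summation.** The choice of $D$ gives $Np^22^{-D}\le C/Q$. Let $w=\log(1+\sqrt Q)$. By (9) and Lemma 4, $A\le C\varepsilon w$ and $AJ\le\varepsilon y^2$. Since $(2m)!\le4^mm!\,m^{m-1}$, for small $\varepsilon$ we obtain

$$I\le\frac CQ\sum_{m\ge2}(C\varepsilon)^m\Big\{\frac{w^m}{m!}+\frac{y^{2m}}{J\,(2m)!}\Big\}\le\frac{C\varepsilon^2}Q\Big[\{\exp(w)-1\}^2+\frac{\{\exp(y)-1\}^4}J\Big].$$

Both terms in the last bracket equal $Q$, so $I\le C\varepsilon^2$. For small $\varepsilon$, (11) and (12) complete the proof. ■

## Appendix C. Auxiliary Lemmas for Score Statistics

Write $\|\mathbf A\|_{(s)}=\|\mathbf A\|_{\max}\vee(\|\mathbf A\|_F/\sqrt{ds})$. The matrix $\boldsymbol\Sigma(z)$ need not be sparse. The first lemma shows that its derivatives are nevertheless bounded in this norm.

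**Lemma 9** *For every curve in $\mathcal C$, $\|\boldsymbol\Sigma'\|_{(s)}\le C$ everywhere and $\|\boldsymbol\Sigma''\|_{(s)}\le C$ almost everywhere.*

**Proof** The entries of $\boldsymbol\Sigma$ and $\boldsymbol\Omega$ are bounded and have Lipschitz derivatives, so their first two derivatives are bounded. The columns of $\boldsymbol\Omega'$ and $\boldsymbol\Omega''$ are limits of difference quotients, so they have at most $2s$ and $4s$ nonzero entries. Hence $\boldsymbol\Omega'$, $\boldsymbol\Omega''$ and $\boldsymbol\Sigma'=-\boldsymbol\Sigma\boldsymbol\Omega'\boldsymbol\Sigma$ have Frobenius norm at most $C\sqrt{ds}$.

Differentiating again gives

$$\boldsymbol\Omega\boldsymbol\Sigma''\boldsymbol\Omega=2\boldsymbol\Omega'\boldsymbol\Sigma\boldsymbol\Omega'-\boldsymbol\Omega''.\tag{13}$$

The diagonal of (13) yields $2\|\boldsymbol\Omega_j'\|_2^2/\rho\le M^2L+L$, so $\|\boldsymbol\Omega'\|_F\le C\sqrt d$. Taylor's formula on the support of $\boldsymbol\Omega_j'$ yields $t\|\boldsymbol\Omega_j'\|_1\le2M+sLt^2$ for $0<t\le1/2$. Taking $t=1/(2\sqrt s)$ gives $\|\boldsymbol\Omega'\|_2\le\|\boldsymbol\Omega'\|_1\le C\sqrt s$. Thus $\|\boldsymbol\Omega'\boldsymbol\Sigma\boldsymbol\Omega'\|_F\le C\sqrt{ds}$, and (13) bounds $\|\boldsymbol\Sigma''\|_F$. ■

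The next proof splits off an isotropic Gaussian component, a device used for sign vectors by Barber and Kolar (2018).

**Lemma 10** *Let $\boldsymbol S$ be the sign of a centered Gaussian vector whose covariance has eigenvalues in $[1/\rho,\rho]$. Then $\operatorname{Var}(\boldsymbol S^T\mathbf U\boldsymbol S)\le C\|\mathbf U\|_F^2$ for every matrix $\mathbf U$.*

**Proof** We may take $\mathbf U$ symmetric with zero diagonal. Write the Gaussian vector as the sum of a centered Gaussian vector $\boldsymbol Y$ and an independent $N(\mathbf 0,\mathbf I/\rho)$ vector. Given $\boldsymbol Y$, the signs are independent with means $v_j=2\Phi(\sqrt\rho\,Y_j)-1$, where $\Phi$ is the normal distribution function. Each $v_j$ is centered and is a $\sqrt\rho$-Lipschitz function of $Y_j$.

The conditional variance of $\boldsymbol S^T\mathbf U\boldsymbol S$ is at most $4\|\mathbf Uv\|_2^2+2\|\mathbf U\|_F^2$. By the Gaussian Poincaré inequality, its conditional mean $v^T\mathbf Uv$ has variance at most $4\rho^2\mathbb E\|\mathbf Uv\|_2^2$. The same inequality, applied to each coordinate of $\mathbf Uv$, gives $\mathbb E\|\mathbf Uv\|_2^2\le\rho^2\|\mathbf U\|_F^2$. ■

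### C.1 Proof of Lemma 5

We omit the argument $z_0$ and put $\mathbf T=(2/\pi)\arcsin\boldsymbol\Sigma$.

**Step 1. Batch sizes.** By Lemma 4, $h_D^2=4^{-D}\delta_*\ge cn^{-2/5}/s$. Since $\log d\le s$ and $s^3\le n^{2/5}$, this implies

$$s\lambda^2\le Cs^{9/5}n^{-4/5}\le Ch_D^2.\tag{14}$$

The procedure uses $O(\log n)$ intervals. All lie in $[0,1]$, and each has expected count at least $cn^{11/15}$, whereas $m\le Cn^{2/15}$. By Chernoff's bound, with probability $1-o(1)$ the batches at scale $h_i$ have size at least $cnh_i/m$, and the pilot batch has size at least $cn(\log d/n)^{1/5}$. We condition on such $Z_i$.

**Step 2. One batch.** Off-diagonal correlations are at most $1-1/\rho$ in absolute value, and on this range the first two derivatives of $\arcsin$ are bounded. By (2) and Lemma 9, a pair at scale $h$ with midpoint $z_0+t$ satisfies

$$\|\mathbb E\boldsymbol S\boldsymbol S^T-\mathbf T-t\mathbf T'\|_{(s)}\le Ch^2.$$

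The weights in (4) cancel the linear term. Together with Lemma 10, this gives

$$\|\mathbb E\widehat{\mathbf T}-\mathbf T\|_{(s)}\le Ch^2,\qquad\operatorname{Var}\operatorname{tr}(\mathbf U\widehat{\mathbf T})\le C\|\mathbf U\|_F^2/n'.\tag{15}$$

**Step 3. The pilot.** By (15) and Hoeffding's inequality, $\|\check{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le\lambda$ with probability at least $1-1/d$. On this event $\boldsymbol\Omega_j$ is feasible, so the CLIME solution has $\|\beta\|_1\le M$. Hence

$$\|\beta-\boldsymbol\Omega_j\|_\infty\le M\|\boldsymbol\Sigma\beta-\mathbf e_j\|_\infty\le2M^2\lambda.$$

Thresholding gives (a).

The error $\boldsymbol\Delta=\widetilde{\boldsymbol\Omega}-\boldsymbol\Omega$ has $s$-sparse columns. So $\|\boldsymbol\Delta\|_1\le Cs\lambda=o(1)$ and $\|\boldsymbol\Delta_j\|_2\le C\sqrt s\lambda$. It follows that

$$\|\boldsymbol\Delta\boldsymbol\Sigma\boldsymbol\Delta\|_{(s)}\le Cs\lambda^2,\qquad\|\widetilde{\boldsymbol\Omega}^{-1}-\boldsymbol\Sigma\|_F\le C\sqrt{ds}\,\lambda .$$

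Both intervals used to define $\widetilde{\boldsymbol\Sigma}_{jl}$ contain $\boldsymbol\Sigma_{jl}$. Therefore $\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{(s)}\le C\lambda$, and $\|\widetilde{\mathbf T}-\mathbf T\|_{(s)}\le C\lambda$.

**Step 4. The scores.** Taylor's formula for the sine and (15) give $\|\mathbb E\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{(s)}\le C(h_i^2+\lambda^2)$. If $\widetilde{\boldsymbol\Omega}$ vanishes on $E^c$, then $\widehat\theta$ is the restriction to $E^c$ of

$$2\widetilde{\boldsymbol\Omega}-\widetilde{\boldsymbol\Omega}\widehat{\boldsymbol\Sigma}\widetilde{\boldsymbol\Omega}=\boldsymbol\Omega-\boldsymbol\Delta\boldsymbol\Sigma\boldsymbol\Delta-\widetilde{\boldsymbol\Omega}(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\widetilde{\boldsymbol\Omega}.$$

Since $\|\widetilde{\boldsymbol\Omega}\|_2\le\|\widetilde{\boldsymbol\Omega}\|_1\le2M$, the bias bound follows from (14). By (15), the covariance has operator norm at most $Cm/(nh_i)=C2^im\delta_*^2/\Psi$. Independence holds because the batches are disjoint. ■

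### C.2 Proof of Lemma 6

If $k\le d$, then $D=0$, and $m\asymp\Psi\asymp J$ by Lemma 4. The first two claims follow from $ds/k\le\exp(J)\le C^m$.

If $k>d$, then $ds\,4^{-D}\le4k$ and $2^Dd^2\le Qk^2$. Also $D+1\ge cJ$, so $|\mathcal I|=\binom{D+m-1}{m-1}\ge(cJ/m)^{m-1}$. Hence

$$\frac{2^Dd^2(m/\Psi)^m}{k^2|\mathcal I|}\le C^mJQ\,(m/y)^{2m}=C^m\{\exp(y)-1\}^4(m/y)^{2m}.$$

If $y\le1$, then $m=2$ and this is bounded. If $y>1$, then $2y\le m\le4y$ and it is at most $C^m$.

For the third claim, note that $\lambda/\delta_*=C_\lambda(\log d/\Psi)^{2/5}$. There are three cases.

- If $k\le\sqrt d$, then $D=0$ and $\Psi\ge c\log d$, so the claim holds.
- If $k>\sqrt d$ and $y>1$, then $2^D\le k/\sqrt d$ and $\Psi\ge cm^2/\log d$. The claim follows from $(\log d/m)^m\le\sqrt d$.
- If $k>\sqrt d$ and $y\le1$, then $m=2$. By Lemma 4, the left side is at most $C2^D(1\vee k/d)\log d$. This is at most $Ck$, because $2^D=1$ for $k\le d$ and $2^D\le\sqrt d$ otherwise. ■

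## Appendix D. Auxiliary Lemmas for the Lower Bound

### D.1 Proof of Lemma 7

For later use we allow complex entries. Let $B$ be a complex symmetric matrix with zero diagonal and $\|B\|_1<1/20$. We seek a diagonal matrix $\Lambda$ such that $\boldsymbol\Omega_B=\mathbf I+\Lambda-B$ has an inverse $\boldsymbol\Sigma_B$ with unit diagonal.

Put $V=B-\Lambda$ and $\mathcal N(V)=\sum_{r\ge2}V^r$. Then $\boldsymbol\Sigma_B=\mathbf I+V+\mathcal N(V)$, and the requirement becomes

$$\Lambda=\operatorname{diag}\mathcal N(B-\Lambda).\tag{16}$$

Let $\|\cdot\|_*$ be any of $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Multiplication on either side by a symmetric matrix $V$ increases $\|\cdot\|_*$ by a factor of at most $\|V\|_1$. So for symmetric $V,\bar V$ with $\|V\|_1,\|\bar V\|_1\le1/10$,

$$\|\mathcal N(V)\|_1\le1/90,\qquad\|\mathcal N(V)-\mathcal N(\bar V)\|_*\le\tfrac12\|V-\bar V\|_* .$$

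By the contraction principle, (16) has a unique solution with $\|\Lambda\|_1\le1/20$, and this solution satisfies $\|\Lambda\|_1\le1/90$. It is a uniform limit of holomorphic iterates, so it is holomorphic in $B$. It is real when $B$ is real. Comparing (16) for two matrices $B$ and $\bar B$ gives

$$\|V-\bar V\|_*\le2\|B-\bar B\|_*,\qquad\|\boldsymbol\Sigma_B-\boldsymbol\Sigma_{\bar B}\|_*\le3\|B-\bar B\|_* .\tag{17}$$

Now let $B(\cdot)$ be a configuration of degree at most $s-1$, and set $\boldsymbol\Sigma(z)=\boldsymbol\Sigma_{B(z)}$. By (9) and (17), $\|V(z)\|_1\le2sa=o(1)$. The conditions on sparsity, eigenvalues and $\|\boldsymbol\Omega\|_1$ therefore hold.

The curve is continuously differentiable. For $z\ne z_0$, termwise differentiation gives

$$\|\mathcal N(V)''\|_{\max}\le\tfrac12\|V''\|_{\max}+C\|V'\|_1\|V'\|_{\max}.$$

We combine this with $V=B-\operatorname{diag}\mathcal N(V)$, (17) and (10) to obtain

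$$\|\boldsymbol\Omega''\|_{\max}\vee\|\boldsymbol\Sigma''\|_{\max}\le C\big(\|B''\|_{\max}+\|B'\|_1\|B'\|_{\max}\big)\le C(1+sa)/C_1^2 .$$

This is at most $L$ when $C_1$ is large. ■

### D.2 Proof of Lemma 8

**Step 1. One observation.** In the first two steps, $B$ is a matrix with $\|B\|_1\le1/40$ and $u,u'$ are numbers in $[-a,a]$. For real $B$, let $\varphi_B$ be the $N(\mathbf 0,\boldsymbol\Sigma_B)$ density. A standard Gaussian integral (Ren et al., 2015; Lu et al., 2018, equation (73)) gives

$$\int\frac{\varphi_{B+u\mathbf 1_e}\,\varphi_{B+u'\mathbf 1_{e'}}}{\varphi_B}=\det(\mathbf I-\Delta_1\Delta_2)^{-1/2}=\exp\Big\{\sum_{r\ge1}\frac{\operatorname{tr}[(\Delta_1\Delta_2)^r]}{2r}\Big\}=:1+\Gamma(B,u,u').$$

Here $\Delta_1=\boldsymbol\Omega_B(\boldsymbol\Sigma_{B+u\mathbf 1_e}-\boldsymbol\Sigma_B)$ and $\Delta_2=\boldsymbol\Omega_B(\boldsymbol\Sigma_{B+u'\mathbf 1_{e'}}-\boldsymbol\Sigma_B)$. By (17), $\|\Delta_1\|_F\le C|u|$ and $\|\Delta_2\|_F\le C|u'|$, also for complex $B$. The series therefore extends $\Gamma$ holomorphically in $B$, with

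$$|\Gamma(B,u,u')|\le C|uu'|.\tag{18}$$

**Step 2. Separated edges do not interact.** Let $B$ be real and $e\ne e'$. Suppose the graph of $B$ has no two vertex-disjoint paths joining the endpoints of $e$ to those of $e'$, where paths of length zero are allowed. We claim that $\Gamma(B,u,u')=0$.

By Menger's theorem, the vertex set is a union $\mathcal V_1\cup\mathcal V_2$ with $\mathcal V_1\cap\mathcal V_2=\{v\}$, $e\subset\mathcal V_1$ and $e'\subset\mathcal V_2$, such that each edge of $B$ lies within one part. Let $B_1,B_2$ be the restrictions of $B$ to the two parts. Let $\varphi$ be the standard normal density. Then

$$\varphi_B(x)=\varphi_{B_1}(x_{\mathcal V_1})\,\varphi_{B_2}(x_{\mathcal V_2})/\varphi(x_v).$$

Indeed, the right side is a Gaussian density with unit variances. Its precision matrix has off-diagonal part $-B$ and diagonal entries within $2/90<1/20$ of one. Uniqueness in (16) gives the identity.

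The same factorization holds after adding $e$ or $e'$. The two likelihood ratios are therefore functions of $x_{\mathcal V_1}$ and of $x_{\mathcal V_2}$, respectively, and they are independent given $x_v$. Each has conditional mean one, since $x_v$ is standard normal under all three laws. This proves the claim, and with it the last assertion of the lemma.

**Step 3. Distinct edges.** We return to a configuration $B$ and edge curves $u,u'$. Multiply each edge of $B$ by its own complex variable, and call the result $B^\zeta$. Define

$$\mathcal K(\zeta)=\Big\{1+\int\Gamma\big(B^\zeta(z),u(z),u'(z)\big)f_Z(z)\,dz\Big\}^n.$$

This function is holomorphic on the polydisc of radius $R=1/(40sa)$. By (18), it is bounded there by $\exp(CA)$. By (9), $s/R^2=o(1)$. If $\tau$ is a vector of independent uniform signs, then $\bar\kappa^B_{ee'}(u,u')=\mathbb E\mathcal K(\tau)$.

For $e'\ne e$, let $\ell\ge1$ be the least total length of two vertex-disjoint paths joining $e$ to $e'$ in the graph of $B$. If there are no such paths, then $\bar\kappa^B_{ee'}=1$ by Step 2.

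Otherwise, Step 2 shows that $\mathcal K(\zeta)=1$ for every real $\zeta$ with fewer than $\ell$ nonzero coordinates. So every monomial in the Taylor series of $\mathcal K-1$ contains at least $\ell$ distinct variables. Averaging over signs keeps only the monomials that are even in each variable. Hence $w\mapsto\mathbb E\mathcal K(w\tau)-1$ has a zero of order at least $2\ell$ at the origin. The Schwarz lemma on $|w|<R$ gives

$$|\bar\kappa^B_{ee'}(u,u')-1|\le2\exp(CA)R^{-2\ell}.$$

The pair $e'$ is determined by the two paths, so at most $(\ell+1)s^\ell$ pairs have a given $\ell$. The sum over $e'\ne e$ is thus at most

$$2\exp(CA)\sum_{\ell\ge1}(\ell+1)(s/R^2)^\ell\le C\exp(CA)s^3a^2 .$$

**Step 4. The same edge.** Let $e'=e$. The function $w\mapsto\mathbb E\mathcal K(w\tau)$ is even, so the Schwarz lemma gives $|\bar\kappa^B_{ee}-\mathcal K(0)|\le2\exp(CA)R^{-2}$.

A single edge of weight $u$ produces a single correlation $r$, with $r/(1-r^2)=u$. If $r'$ corresponds to $u'$, then $\Gamma(0,u,u')=rr'/(1-rr')=uu'+O(a^4)$. The edge curves vanish outside an interval of length $2H$, so $\log\mathcal K(0)=\langle u,u'\rangle+O(Aa^2)$. Hence $|\mathcal K(0)-\exp\langle u,u'\rangle|\le C\exp(CA)a^2$, which completes the proof. ■

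## References

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.*, 46, 2018.

J. Bodelet, D. La Vecchia, J. Lederer and O. Y. Chén. Local inference for high-dimensional time series. arXiv:2611.09676, 2026.

T. T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.*, 106, 2011.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

T. T. Cai and Y. Wu. Statistical and computational limits for sparse matrix detection. *Ann. Statist.*, 48, 2020.

A. Carpentier and N. Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, 47, 2019.

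O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 45, 2017.

R. Dai and M. Kolar. Post-selection inference on high-dimensional varying-coefficient quantile regression model. arXiv:2002.07370, 2020.

D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32, 2004.

G. Gayraud and Yu. I. Ingster. Detection of sparse additive functions. *Electron. J. Stat.*, 6, 2012.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6, 1997.

Yu. I. Ingster. On testing a hypothesis which is close to a simple hypothesis. *Theory Probab. Appl.*, 45, 2001.

J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.*, 9, 2015.

L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

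M. Kolar, L. Song, A. Ahmed and E. P. Xing. Estimating time-varying networks. *Ann. Appl. Stat.*, 4, 2010.

S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. arXiv:2304.09398, 2023.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

J. Lu, M. Kolar and H. Liu. Post-regularization inference for time-varying nonparanormal graphical models. *J. Mach. Learn. Res.*, 18, 2018. arXiv:1512.08298.

M. Neykov, J. Lu and H. Liu. Combinatorial inference for graphical models. *Ann. Statist.*, 47, 2019.

Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 43, 2015.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

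S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 148, 1963.

N. Verzelen and F. Villers. Goodness-of-fit tests for high-dimensional Gaussian linear models. *Ann. Statist.*, 38, 2010.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.

M. Xu, X. Chen and W. B. Wu. Estimation of dynamic networks for high-dimensional nonstationary time series. arXiv:1911.06385, 2019.

S. Zhou, J. Lafferty and L. Wasserman. Time varying undirected graphs. *Mach. Learn.*, 80, 2010.
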